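# A Short Proof of Global Exponential Stability for Synergistic Hybrid Feedback on $SO(3)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the six-mode hybrid attitude controllers of Berkane, Abdessameud and Tayebi are globally exponentially stabilizing. Adding the truncated squared acceleration to the energy yields one Lyapunov function for both the discontinuous controller and its filtered version, the latter with a sufficiently large filter gain. The decay rate in ordinary time and the required filter gain are independent of the initial state. For a warping gain $0<k<1/\sqrt2$, the proof covers all hysteresis widths $0<\delta<k/\sqrt2$, which are exactly those for which the feedback is defined on the whole flow set.

**Key words:** Attitude stabilization; Hybrid systems; Synergistic potential functions; Strict Lyapunov functions.

## 1 Introduction

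The orientation of a spacecraft, an underwater vehicle or any other rigid body evolves on the rotation group $SO(3)$. The topology of this group rules out global asymptotic stabilization by continuous time-invariant feedback (Bhat and Bernstein, 2000). Gradient controllers such as that of Koditschek (1988) therefore fail on a null set of initial states.

Mayhew and Teel (2011a,b) removed this exceptional set by switching, with hysteresis, among a *synergistic* family of potential functions. Their angular warping construction was developed further by Berkane and Tayebi (2015), and Lee (2015) obtained exponential tracking from a non-central family. Berkane, Abdessameud and Tayebi (2015), cited below as BAT, introduced *exp-synergism* and built a central, non-smooth family with six modes. Their main result, Theorem 4, states that this family gives global exponential stability for the single and double integrators on $SO(3)$, with discontinuous or continuous inputs.

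For the double integrator, BAT add a velocity–gradient cross term to the energy. At a switch, this term can increase in proportion to the velocity. Their proof must therefore bound the solution first and then tune the weights to that bound. This is done once for each of two controllers, with six matrices to keep positive definite, and the resulting rate and filter gain depend on the initial state. Constants depending on the solution also appear in the observer analysis of Berkane et al. (2016) and in the semi-global estimates of Wang and Tayebi (2020).

This paper keeps the controllers and the potential function of BAT and replaces their analysis. The contributions are the following.

- We replace the cross term by the squared acceleration, truncated at a fixed level. This term is nonnegative, so positivity of the Lyapunov function is automatic. It is bounded, so the jump estimate takes one line. No preliminary bound on the solution is needed.
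- A linear change of variables makes the discontinuous controller a special case of the filtered one, so one calculation treats both.
- We derive the quadratic bounds on the potential and on its gradient from two triangle inequalities, without any earlier lemma on warping. We also find the exact synergistic gap.

The ingredients have classical antecedents. Using the squared vector field as a Lyapunov term is the method of Krasovskii (1963). Energy corrections with a normalized or saturated factor are familiar in robot control (Tomei, 1991; Kelly, 1998). The change of variables is a slow–fast decoupling of the kind found in Kokotović et al. (1986). Our theorems are numbered as in the arXiv version of BAT, to which all comparisons refer.

## 2 Preliminaries and Problem Formulation

### 2.1 Notations

The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For $x\in\mathbb R^3$, $[x]_\times$ is the matrix of $y\mapsto x\times y$. For $A\in\mathbb R^{3\times3}$, the vector $\psi(A)$ is defined by $[\psi(A)]_\times=(A-A^\top)/2$, so that $\operatorname{tr}(A^\top[x]_\times)=2\psi(A)^\top x$. We write $f\asymp g$ if $c_1g\le f\le c_2g$ for positive constants that may depend on the design parameters but not on the state.

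### 2.2 Attitude representation

The normalized distance from $R\in SO(3)$ to the identity is
$$|R|_I:=\|I-R\|_F/\sqrt8=\sqrt{\operatorname{tr}(I-R)/4}.\tag{1}$$
Let $\mathcal R(\theta,n)=\exp(\theta[n]_\times)$ for a unit vector $n$. Every rotation can be written $R=\mathcal R(2\varphi,n)$ with $\varphi\in[0,\pi/2]$. Then $|R|_I=\sin\varphi$ and $\psi(R)=\sin(2\varphi)n$, so
$$\|\psi(R)\|=2|R|_I\sqrt{1-|R|_I^2}\le1.\tag{2}$$
Differentiating the trace along $\dot R=R[\omega]_\times$ gives
$$\tfrac{d}{dt}|R|_I^2=\tfrac12\psi(R)^\top\omega.\tag{3}$$
The formula for the scalar part of a product of unit quaternions gives
$$\sqrt{1-|\mathcal R(2\varphi,n)\mathcal R(2\beta,w)|_I^2}=|\cos\varphi\cos\beta-\sin\varphi\sin\beta\;n^\top w|.\tag{4}$$

### 2.3 Exp-synergistic potential functions on $SO(3)$

Let $\mathcal Q$ be a finite set. Let $\mathcal U:SO(3)\times\mathcal Q\to[0,\infty)$ be continuous, and continuously differentiable on a subset $\mathcal D$. On $\mathcal D$, let $\nabla\mathcal U$ be its gradient in $R$ for the Frobenius metric, and put $x_R(R,q):=\psi(R^\top\nabla\mathcal U(R,q))$. Then $\nabla\mathcal U=R[x_R]_\times$, and hence
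$$\|\nabla\mathcal U\|_F^2=2\|x_R\|^2,\qquad \dot{\mathcal U}=2x_R^\top\omega\quad\text{along }\dot R=R[\omega]_\times.\tag{5}$$
Given $\delta>0$, set
$$\mu(R,q):=\mathcal U(R,q)-\min_{m\in\mathcal Q}\mathcal U(R,m),\qquad C:=\{\mu\le\delta\},\qquad D:=\{\mu\ge\delta\}.$$

**Definition 1 (BAT).** The function $\mathcal U$ is *exp-synergistic with gap exceeding* $\delta$ if, for some positive $\alpha_1,\dots,\alpha_4$,
$$\alpha_1|R|_I^2\le\mathcal U\le\alpha_2|R|_I^2\quad\text{on }SO(3)\times\mathcal Q,\tag{6}$$
$$C\subseteq\mathcal D,\qquad \alpha_3|R|_I^2\le\|\nabla\mathcal U\|_F^2\le\alpha_4|R|_I^2\quad\text{on }C.\tag{7}$$

For a general potential, the second-order results also use the following condition.

**Assumption 1.** There is $L>0$ such that, along every motion $\dot R=R[\omega]_\times$ in $C$ with $q$ fixed, $x_R$ is locally absolutely continuous and $\|\dot x_R\|\le L\|\omega\|$ almost everywhere.

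BAT do not list this among their hypotheses, but their proofs of Theorems 2 and 3 use it, with $L$ called $D_x$. Wang and Tayebi (2020, Assumption 3) state its analogue explicitly. We verify it for the six-mode family, so it is not a hypothesis of Theorem 4.

### 2.4 Models and problem statement

The plants are the single integrator
$$\dot R=R[u_1]_\times\tag{8}$$
and the double integrator
$$\dot R=R[\omega]_\times,\qquad\dot\omega=u_2.\tag{9}$$
Closed-loop solutions are hybrid arcs in the sense of Goebel et al. (2012), indexed by the time $t$ and the number of jumps $j$. For a closed-loop state $z$, let $|z|^2$ be $|R|_I^2$ plus the squared norms of the vector components of $z$.

We call the set $\{|z|=0\}$ *globally exponentially stable* (GES) if there are $K,\lambda>0$ such that every maximal solution exists for all $t\ge0$ and satisfies
$$|z(t,j)|\le Ke^{-\lambda t}|z(0,0)|,\qquad j\le K|z(0,0)|^2.\tag{10}$$

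**Remark 1.** BAT derive exponential decay in $t+j$, at a rate depending on the initial state. This follows from (10). Indeed, $\lambda_0:=\min\{\lambda,1/(K|z(0,0)|^2)\}$ satisfies $\lambda_0j\le1$, so
$$|z(t,j)|\le eK\,e^{-\lambda_0(t+j)}|z(0,0)|.$$
In Theorem 1 one has $|z|\le1$, so this rate is uniform, as in Teel et al. (2013). Remark 3 shows that a uniform rate in $t+j$ can fail for the double integrator.

## 3 Main results

We first state the stability results for a general potential. We then treat the six-mode family and obtain the main theorem. The proofs are in the appendices.

### 3.1 Global Exponential Feedback Control on $SO(3)$

Fix any gains $k_c,k_\omega>0$. The mode follows the switching rule of Mayhew and Teel (2011a),
$$\dot q=0\ \text{ on }C,\qquad q^+\in\arg\min_{m\in\mathcal Q}\mathcal U(R,m)\ \text{ on }D.\tag{11}$$
A jump changes no other state and lowers $\mathcal U$ by at least $\delta$.

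**Theorem 1.** *Let $\mathcal U$ be exp-synergistic with gap exceeding $\delta$. For (8) and (11) with*
$$u_1=-k_cx_R(R,q),\tag{12}$$
*the set $\{R=I\}$ is GES.*

**Theorem 2.** *Let $\mathcal U$ be exp-synergistic with gap exceeding $\delta$, and let Assumption 1 hold. For (9) and (11) with*
$$u_2=-k_cx_R(R,q)-k_\omega\omega,\tag{13}$$
*the set $\{R=I,\ \omega=0\}$ is GES.*

With $\omega$ renamed $u_1$, Theorem 2 also covers (8) under the continuous input generated by
$$\dot u_1=-k_cx_R(R,q)-k_\omega u_1.\tag{14}$$

**Theorem 3.** *Under the hypotheses of Theorem 2, there is $\underline k_s>0$, depending only on $k_c,k_\omega,\alpha_4,L,\delta$, with the following property. For every $k_s\ge\underline k_s$, the set $\{R=I,\ \omega=0,\ x_s=0\}$ is GES for (9) and (11) with*
$$u_2=-k_cx_s-k_\omega\omega,\qquad\dot x_s=-k_s\big(x_s-x_R(R,q)\big).\tag{15}$$

BAT measure the filter state by $x_s-x_R$ instead of $x_s$. The target set is the same, and the two error norms are equivalent wherever $\|x_R\|\asymp|R|_I$. This holds on $C$ by (7). For the potential below, it holds wherever $x_R$ is defined.

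### 3.2 Construction of Exp-Synergistic Potential Functions

We recall the family of BAT. Take $\mathcal Q=\{1,\dots,6\}$, an orthonormal basis $w_1,w_2,w_3$ of $\mathbb R^3$, and $w_{m+3}=-w_m$ for $m=1,2,3$. Define
$$\Gamma(R,q)=R\,\mathcal R(2\beta,w_q),\qquad\beta=\arcsin(k|R|_I^2),\tag{16}$$
$$\mathcal U(R,q)=1-\sqrt{1-|\Gamma(R,q)|_I^2},\qquad\mathcal D=\{|\Gamma|_I<1\}.\tag{17}$$

**Proposition 1.** *Let $0<k<1/\sqrt2$. The function (17) is smooth on $\mathcal D$, where*
$$x_R=\frac{\Theta^\top\psi(\Gamma)}{8\sqrt{1-|\Gamma|_I^2}},\qquad\Theta:=\mathcal R(2\beta,w_q)^\top+\frac{k\,w_q\psi(R)^\top}{\cos\beta}.\tag{18}$$
*For $\delta>0$, one has $C\subseteq\mathcal D$ if and only if $\delta<k/\sqrt2$. In that case $\mathcal U$ is exp-synergistic with gap exceeding $\delta$ and satisfies Assumption 1.*

Combining Proposition 1 with Theorems 1–3 gives the main result.

**Theorem 4.** *Let $0<k<1/\sqrt2$, $0<\delta<k/\sqrt2$ and $k_c,k_\omega>0$. Let $\mathcal U$ and $x_R$ be given by (16)–(18), and let $q$ obey (11). Then $\{|z|=0\}$ is GES for (8) with (12), for (8) with (14), and for (9) with (13). It is also GES for (9) with (15) whenever $k_s\ge\underline k_s$, where $\underline k_s$ is independent of the initial state.*

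**Remark 2.** The statement in BAT reads $\delta>\bar\delta$, where
$$\bar\delta=\frac{(\sqrt{1+4k^2}-1)^{3/2}}{2\sqrt6\,k^2}=\frac{k}{\sqrt3}\Big(\frac{2}{1+\sqrt{1+4k^2}}\Big)^{3/2}<\frac k{\sqrt2}.$$
Their argument establishes $C\subseteq\mathcal D$ for $\delta<\bar\delta$, so the printed inequality appears to be reversed. Theorem 4 covers all those values, and also every larger $\delta$ for which the controller is defined on $C$. For $\delta\ge k/\sqrt2$, the denominator of $x_R$ in (18) vanishes at a point of $C$.

**Remark 3.** In Theorem 4 with (13), no bound $Ke^{-\lambda(t+j)}|z(0,0)|$ holds with fixed $K,\lambda>0$. To see this, start from $R=I$, $\omega=\rho w_1$, fix a positive integer $r$, and let $\rho\to\infty$. Since $x_R$ is bounded on $C$, we have $\omega/\rho\to w_1$ and $R-\mathcal R(\rho t,w_1)\to0$ uniformly on $[0,2\pi r/\rho]$. If $q$ were constant during one of these $r$ turns, the scalar part of a continuous unit quaternion of $\Gamma$ would change sign. Then $|\Gamma|_I=1$ at some time, contradicting $C\subseteq\mathcal D$. So at least $r$ jumps occur while $|z|/|z(0,0)|\to1$, and the bound would give $1\le Ke^{-\lambda r}$ for all $r$.

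## 4 Application to Attitude Tracking on $SO(3)$

Consider a rigid body $\dot R_b=R_b[\Omega]_\times$, $J\dot\Omega=[J\Omega]_\times\Omega+\tau$, with positive definite inertia $J$. Let the reference satisfy $\dot R_d=R_d[\Omega_d]_\times$ with $\Omega_d$ continuously differentiable. Following BAT, define the errors $R=R_bR_d^\top$ and $\omega=R_d(\Omega-\Omega_d)$, and apply
$$\tau=-[J\Omega]_\times\Omega+J\big(\dot\Omega_d-[\Omega_d]_\times\Omega+R_d^\top u_2\big).\tag{19}$$
Then $\dot R=R[\omega]_\times$ and $\dot\omega=R_d([\Omega_d]_\times\Omega+\dot\Omega-\dot\Omega_d)=u_2$. The errors thus obey (9), and Theorem 4 applies.

**Corollary 1.** *Take the potential, parameters and switching rule of Theorem 4. In (19), let $u_2$ be given by (13), or by (15) with $k_s\ge\underline k_s$. Then the zero-error set is GES, with constants independent of the reference.*

## 5 Conclusion

Each switch lowers the energy by at least a fixed amount, so any bounded correction to a large multiple of the energy preserves its decrease at jumps. The truncated squared acceleration is such a correction, and it supplies the dissipation that the energy lacks during flows. This gives one proof for both second-order controllers of BAT, with a decay rate in ordinary time and a filter threshold that serve all initial states.

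## A Proof of Theorem 1

We first record the usual last step of a Lyapunov argument. Jumps are counted as in Berkane et al. (2016).

**Lemma 1.** *Consider a closed loop of Section 3.1, with $\mathcal U$ exp-synergistic with gap exceeding $\delta$. Let $W\asymp|z|^2$ be defined on the states with $(R,q)\in C$. Suppose that $W$ is locally absolutely continuous along flows, with $\dot W\le-2\lambda W$ almost everywhere for some $\lambda>0$, and that $W$ drops by at least $1$ at every jump from $C\cap D$. Then $\{|z|=0\}$ is GES.*

*Proof.* The set $C$ is closed and every jump lands in $\{\mu=0\}$, so a solution starting in $C$ remains there. Along it,
$$W(t,j)\le e^{-2\lambda t}W(0,0),\qquad 0\le W(t,j)\le W(0,0)-j,$$
which gives (10). A solution starting outside $C$ begins with one jump into $C$. That jump preserves $|z|$ and requires $\alpha_2|z|^2\ge\delta$, so (10) holds after enlarging $K$.

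A maximal solution with bounded $t$ would have finitely many jumps and a bounded derivative, and hence an endpoint. From an endpoint in $D$ it could jump. From any other endpoint it could flow, since the vector field is continuous on the open set $\{\mu<\delta\}$. Both cases contradict maximality. ∎

For Theorem 1, (5)–(7) give $\dot{\mathcal U}=-k_c\|\nabla\mathcal U\|_F^2\le-(k_c\alpha_3/\alpha_2)\,\mathcal U$ during flows. Apply Lemma 1 with $W=\mathcal U/\delta$. ∎

## B Proof of Theorems 2 and 3

We work with $(R,q)\in C$ and write $x=x_R(R,q)$.

*A common form.* Put $\xi=0$ for (13) and $\xi=u_2/k_s$ for (15). In both cases let
$$v:=\omega+\xi,\qquad a:=-k_cx-k_\omega v.$$
For (15), the map $(\omega,x_s)\mapsto(v,\xi)$ is linear and invertible, and
$$\dot\xi=k_c(x_s-x)-k_\omega\xi=a-u_2.$$
Hence both closed loops satisfy
$$\dot v=a,\qquad\tfrac d{dt}\|\xi\|^2=2\xi^\top a-2k_s\|\xi\|^2,\tag{B.1}$$
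where $k_s$ may be chosen freely in the case of (13). Neither $v$ nor $\xi$ changes at a jump.

*The Lyapunov function.* Let $M:=k_c\sqrt{2\alpha_4}$, so that $k_c\|x\|\le M/2$ by (5) and (7). Define
$$W:=NE+P+\|\xi\|^2,\qquad E:=k_c\,\mathcal U+\|v\|^2,\qquad P:=\min\{\|a\|^2,M^2\},$$
with $N>0$ chosen below. Put $y:=(\|a\|^2+\|v\|^2)^{1/2}$. Since $(x,v)\mapsto(a,v)$ is linear and invertible, (5)–(7) give $y^2\asymp|R|_I^2+\|v\|^2\asymp E$. As $0\le P\le y^2$,
$$W\asymp y^2+\|\xi\|^2\asymp|z|^2.\tag{B.2}$$

*Jumps.* At a jump, $W^+-W\le-Nk_c\delta+M^2$. This is at most $-1$ if $N\ge(M^2+1)/(k_c\delta)$.

*Flows.* By (5) and (B.1),
$$\dot E=2k_cx^\top(v-\xi)+2v^\top a=-2k_\omega\|v\|^2-2k_cx^\top\xi.\tag{B.3}$$
The function $P$ is locally absolutely continuous by Assumption 1. With $b:=\max\{2k_c^2L^2/k_\omega,\,4k_\omega^3\}$, we claim that almost everywhere
$$\dot P\le-k_\omega\|a\|^2+b\,(\|v\|^2+\|\xi\|^2).\tag{B.4}$$

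- Where $\|a\|<M$, the identity $\dot a=-k_\omega a-k_c\dot x$ gives $\dot P=2a^\top\dot a\le-k_\omega\|a\|^2+k_c^2\|\dot x\|^2/k_\omega$. Since $\|\dot x\|\le L\|v-\xi\|$, (B.4) follows.
- Where $\|a\|\ge M$, the function $P$ is at its maximum, so $\dot P=0$ whenever the derivative exists. Here $k_\omega\|v\|\ge\|a\|-M/2\ge\|a\|/2$, so the right side of (B.4) is nonnegative.

Now fix
$$N:=\max\Big\{\frac{M^2+1}{k_c\delta},\frac{b+k_\omega}{2k_\omega}\Big\},\qquad\gamma:=N+1+Nk_\omega,\qquad\underline k_s:=\frac b2+\frac{\gamma^2}{k_\omega}+\frac{k_\omega}4.$$
The vector $a-Nk_cx=(N+1)a+Nk_\omega v$ has norm at most $\gamma y$. For $k_s\ge\underline k_s$, equations (B.1), (B.3) and (B.4) therefore give
$$\dot W\le-k_\omega y^2+2\gamma y\|\xi\|-(2k_s-b)\|\xi\|^2\le-\frac{k_\omega}2\big(y^2+\|\xi\|^2\big),$$
where we used $2\gamma y\|\xi\|\le k_\omega y^2/2+2\gamma^2\|\xi\|^2/k_\omega$. By (B.2), Lemma 1 applies and proves both theorems. ∎

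## C Proof of Proposition 1

Write $R=\mathcal R(2\varphi,n)$ with $s:=\sin\varphi=|R|_I$ and $c:=\cos\varphi\ge0$. Let $S:=\mathcal R(2\beta,w_q)$, so that $\Gamma=RS$. Since $k<1/\sqrt2$, we have $\cos\beta\ge\sqrt{1-k^2}>k$.

*Values.* By (1) and the triangle inequality,
$$\big||\Gamma|_I-|R|_I\big|\le\|RS-R\|_F/\sqrt8=|S|_I=ks^2\le k|R|_I.$$
Thus $|\Gamma|_I\asymp|R|_I$. Since $|\Gamma|_I^2/2\le\mathcal U\le|\Gamma|_I^2$, this proves (6).

*Gradient.* The map $\Gamma$ is smooth, so $\mathcal U$ is continuous everywhere and smooth on the open set $\mathcal D$. Along $\dot R=R[\omega]_\times$, (3) gives $2\dot\beta\cos\beta=k\psi(R)^\top\omega$, and so
$$\dot\Gamma=\Gamma[S^\top\omega+2\dot\beta w_q]_\times=\Gamma[\Theta\omega]_\times.$$
Applying (3) to $\Gamma$ yields $\dot{\mathcal U}=\psi(\Gamma)^\top\Theta\omega\big/\big(4\sqrt{1-|\Gamma|_I^2}\big)$. By (5), this is (18).

By (2), $\Theta$ differs from the orthogonal matrix $S^\top$ by a matrix of operator norm at most $\ell:=k/\sqrt{1-k^2}<1$. Its singular values therefore lie in $[1-\ell,1+\ell]$. Using (2) again in (18), we obtain
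$$\|x_R\|\asymp|\Gamma|_I\asymp|R|_I\quad\text{on }\mathcal D.$$
So (7) holds as soon as $C\subseteq\mathcal D$. Assumption 1 then holds too, because $x_R$ is smooth on a neighbourhood of the compact set $C$.

*Gap.* It remains to show that the minimum of $\mu$ outside $\mathcal D$ equals $k/\sqrt2$. Put $n_m:=n^\top w_m$ and $p:=\max_m|n_m|$. As in BAT, we start from (4), which reads
$$1-\mathcal U(R,m)=|c\cos\beta-ks^3n_m|.$$
If $(R,q)\notin\mathcal D$, then $c\cos\beta=ks^3n_q$. Since $\cos\beta>k$ and the axes come in opposite pairs,
$$c\le s^3|n_q|,\qquad\mu(R,q)=ks^3\max_m|n_q-n_m|=ks^3(|n_q|+p).$$
From $p\ge|n_q|$ and $n_q^2+2p^2\ge\|n\|^2=1$ we get $2(|n_q|+p)^2\ge1+5n_q^2$. Hence
$$2\mu^2/k^2\ge s^6(1+5n_q^2)\ge(1-c^2)^3+5c^2\ge1,$$
where the last step uses $(1-c^2)^3\ge1-3c^2$. Finally, the point with $q=1$, $c=0$ and $n=(w_2+w_3)/\sqrt2$ lies outside $\mathcal D$ and has $\mu=k/\sqrt2$. ∎
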